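# Burer-Monteiro ADMM Accelerates at the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Goulart solve diagonally constrained SDPs by applying ADMM to a bilinear form of the Burer-Monteiro factorization. They prove convergence for a large penalty and observe that a much smaller penalty outperforms Riemannian gradient descent. We show that their algorithm, suitably tuned, is an accelerated method. It carries a hidden momentum that reaches one when the ratio of cost to penalty is the golden ratio, and its friction is a dual slack matrix of the SDP. After a diagonal shift of the cost, we prove global convergence up to this ratio. For almost every cost, updating the shift leads to the SDP optimum at the asymptotic rate $O(\sqrt\kappa\log(1/\epsilon))$, where gradient descent has rate $\kappa\log(1/\epsilon)$. On large Gaussian costs and random regular graphs, the error after $k$ iterations from a random start is $O(1/k^2)$, against $\Omega(1/k)$ for gradient descent. On Gaussian costs this is optimal among all methods based on products with the cost matrix.

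## 1 Introduction

### 1.1 Related Work

The Burer-Monteiro method [BM03] replaces the matrix variable of an SDP by a factor with $r$ columns. For diagonal constraints, almost every cost and $r(r+1)/2>n$, the factored problem has no spurious local minima [BVB16]. The remaining question is how quickly a cheap iteration solves it. Solvers with worst-case guarantees exist [LP19], but they rely on matrix exponentials.

The algorithm ADMM-BM of Chen and Goulart [CG23] needs two matrix products and one row normalization per iteration. Their analysis assumes a penalty $\rho\ge10\|C\|_\infty$. Their experiments, in which it beats Riemannian gradient descent (RGD), use $\rho=\|C\|$. Han et al. [HLL+24] develop a bilinear ADMM for general SDPs and prove linear convergence under a Łojasiewicz condition, again for large penalties. To our knowledge, neither algorithm was known to have a better rate than gradient descent.

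Square-root speedups of ADMM are known for strongly convex problems with exact proximal steps [GB17], and have been related to lifted Markov chains for consensus problems [FB17]. For low-rank and manifold problems, acceleration has been obtained by adding momentum explicitly [LL17, CB23, XHD+18], or through a convex reformulation built from an approximate dual solution [WK22]. Momentum has also been added to sequential coordinate updates [KLT+21]. Standard analyses of inertial steps followed by a nonconvex projection require momentum below $1/2$ [BCL16, PS16], which is too small for acceleration.

We use ideas from the analysis of heavy-ball dynamics with Hessian damping [AABR02], quadratic constraints along trajectories [LRP16], average-case rates [PSc20], and matrix-vector lower bounds [SER18, BHSW20].

### 1.2 Our Contribution

1. Section 2 identifies the momentum and the friction of ADMM-BM. The diagonal of the cost, which does not affect the SDP solutions, controls the friction.
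2. Section 3 proves global convergence with momentum arbitrarily close to one. The gradient bound remains valid when the friction vanishes. Beyond the golden ratio, minimizers can become repelling.
3. Section 4 proves a local rate $\sqrt\kappa$, and attains it asymptotically from every starting point for almost every cost.
4. Section 5 proves the global rate $1/k^2$ on random instances, a quadratic separation from RGD, and a matching lower bound.
5. Section 6 extends the local rate to block-diagonal constraints.

### 1.3 Notation and Preliminaries

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|U\|_Q^2=\langle QU,U\rangle$. The $i$-th row of $U$ is $U_i$, with Euclidean norm $|U_i|$. The letter $c$ denotes a positive constant that may change between lines and is absolute unless stated otherwise. We set
$$\varphi=\frac{1+\sqrt5}{2},\qquad \tau=\varphi^{-3}=\sqrt5-2,\qquad\text{so that}\quad 1+2\varphi=\varphi+\varphi^2=\varphi^3 .$$

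## 2 Bilinear ADMM & Hidden Momentum

For a symmetric $n\times n$ matrix $C$, let
$$\mathrm{SDP}(C)=\min\{\langle C,X\rangle: X\succeq0,\ X_{ii}=1\}.$$
The factored problem minimizes $f(x)=\langle Cx,x\rangle$ over the set $\mathcal M$ of $n\times r$ matrices with unit rows. Its Riemannian gradient is
$$\operatorname{grad}f(x)=2S(x)x,\qquad S(x)=C-\operatorname{Diag}(\operatorname{diag}(Cxx^\top)).$$
Let $\Pi$ normalize each row, sending a zero row to an arbitrary unit vector. Any matrix $B$ with $B-C$ diagonal defines the same problem, so we allow it as the input to the algorithm of [CG23].

**Algorithm 1 (ADMM-BM).** Given $B$, $\rho>0$ and $x^0\in\mathcal M$, set $\sigma^0=x^0$ and $y^0=Bx^0$. Repeat
$$\begin{aligned}
x^{k+1}&=\Pi\big(\sigma^k-(y^k+B\sigma^k)/\rho\big),\\
\sigma^{k+1}&=x^{k+1}+(y^k-Bx^{k+1})/\rho,\\
y^{k+1}&=y^k+\rho(x^{k+1}-\sigma^{k+1}).
\end{aligned}$$

Put $d^0=0$, $d^k=x^k-x^{k-1}$ and $e^k=d^k-d^{k-1}$. Define
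$$R=\varphi I+B/\rho,\qquad N=I-2\tau R,\qquad M=I-R+\tau R^2,\qquad D=N-M=\tau R(\sqrt5 I-R).$$

**Lemma 1.** *For $k\ge1$,*
$$x^k=\Pi(v^k),\qquad v^k=Nx^{k-1}+Md^{k-1},\tag{1}$$
$$\|\operatorname{grad}f(x^k)\|_F\le(\rho/\tau)\|Dd^k+Me^k\|_F.\tag{2}$$

*Proof.* Let $A=-B/\rho$. The last two updates give $y^k=Bx^k$ and $\sigma^k=x^k+Ad^k$. Hence
$$x^{k+1}=\Pi\big((I+2A)x^k+(A+A^2)d^k\big).$$
Substituting $A=\varphi I-R$ and dividing by $\varphi^3$ gives (1).

Next, $v^k=x^k-2\tau Rx^k-Dd^k-Me^k$. The tangent components of $v^k$ and $x^k$ at $x^k$ vanish, and that of $2\rho Rx^k$ is the gradient. This gives (2). ∎

On an eigenspace where $A=a$, the momentum coefficient is $(a+a^2)/(1+2a)$. It equals $11/120$ at $a=1/10$, $2/3$ at $a=1$, and $1$ at $a=\varphi$.

We call $R$ the *friction*. Since $\rho R-C$ is diagonal, $R\succeq0$ says exactly that $\rho R$ is a feasible dual slack matrix. In Sections 3 and 4 we assume
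$$0\preceq R\preceq\tfrac1{10}I,\tag{3}$$
which implies
$$\tfrac9{10}I\preceq M\preceq N\preceq I,\qquad \tfrac12R\preceq D\preceq R.\tag{4}$$
Condition (3) can be met for every $C$. Take any dual slack $Z\succeq0$, such as $C-\lambda_{\min}(C)I$, and choose $\rho\ge10\|Z\|$ and $B=Z-\varphi\rho I$.

## 3 Convergence up to the Golden Ratio

**Theorem 1.** *Assume (3), that is, $(\varphi-\frac1{10})\rho I\preceq-B\preceq\varphi\rho I$. For every $r\ge1$ and every $x^0\in\mathcal M$, Algorithm 1 satisfies*
$$\sum_{k\ge1}\|\operatorname{grad}f(x^k)\|_F^2\le c\,n\rho^2 .$$
*If $R\succ0$, the sequence $x^k$ has finite length and converges to a first-order stationary point.*

No assumption is needed on the row norms of $v^k$. The proof has two parts. Lemma 2 compares two consecutive normalizations, using the curvature of the sphere. Lemma 3 turns this comparison into a decreasing potential.

For $k\ge2$, put
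$$w^k=d^k-d^{k-2},\qquad h^k=\tau Rs^{k-1}+\big((1+\tau)R-\tau R^2\big)e^{k-1},$$
where $s^k=d^k+d^{k-1}$. Subtracting two instances of (1) gives
$$v^k-v^{k-1}=Nd^{k-1}+Me^{k-1}=2d^{k-1}-d^k+(w^k-h^k).\tag{5}$$

### 3.1 Part I: A row-wise inequality

**Lemma 2.** *Let $Q_k=\sum_i|d_i^k|^4$. For $k\ge2$,*
$$-2\langle v^k+v^{k-1},d^k\rangle-\tfrac1{15}\Big(\langle v^k,e^k\rangle+2\langle v^{k-1},d^{k-1}\rangle\Big)\le\tfrac7{10}\|w^k-h^k\|_F^2+\tfrac17(Q_{k-1}-Q_k).\tag{6}$$

*Proof.* Fix a row and omit its index. Write $v^k=g_kx^k$ with $g_k\ge0$, and set
$$u=g_k-g_{k-1},\qquad\delta=|d^k|^2,\qquad\delta'=|d^{k-1}|^2,\qquad z=|w^k-h^k|.$$
Since the iterates are unit vectors,
$$\langle x^k,d^k\rangle=-\langle x^{k-1},d^k\rangle=\delta/2,\qquad\langle x^k,e^k\rangle=\tfrac12|e^k|^2-\delta'\ge-\delta'.$$
Therefore
$$u\delta=2\langle v^k+v^{k-1},d^k\rangle,\qquad u\delta'\ge-\langle v^k,e^k\rangle-2\langle v^{k-1},d^{k-1}\rangle .$$
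So this row contributes at most $u(\delta'/15-\delta)$ to the left side of (6).

The Cauchy-Schwarz inequality gives
$$\langle v^k-v^{k-1},x^{k-1}\rangle\le u\le\langle v^k-v^{k-1},x^k\rangle.$$
Insert (5), writing $2d^{k-1}-d^k=d^k-2e^k$ for the upper bound. This yields
$$\delta'+\delta/2-z\le u\le2\delta'+\delta/2+z.$$
It follows that
$$u(\delta'/15-\delta)\le z(\delta+\delta'/15)-\tfrac12\delta^2-\tfrac{29}{30}\delta\delta'+\tfrac2{15}\delta'^2 .$$
Bound the first term by $\frac7{10}z^2+\frac5{14}(\delta+\delta'/15)^2$. The coefficient of $\delta^2$ becomes $-\frac17$, that of $\delta\delta'$ stays negative, and that of $\delta'^2$ is $\frac2{15}+\frac1{630}<\frac17$. Summing over the rows proves (6). ∎

### 3.2 Part II: Decrease of a potential

Let $q_k=\|x^k\|_N^2$, which equals a constant minus $(2\tau/\rho)f(x^k)$. Call a sequence $\Phi_k$ *admissible* if it is a linear combination, with absolute coefficients, of
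$$q_j,\ \|d^j\|_N^2,\ \|d^j\|_M^2\quad(j=k-1,k),\qquad\|e^k\|_M^2,\quad\|e^k\|_F^2,\quad\|s^k\|_D^2,\quad Q_k .$$
By (4), every admissible sequence satisfies $|\Phi_k|\le cn$.

**Lemma 3.** *Under (3), there is an admissible sequence such that*
$$\tfrac1{15}\|d^k\|_R^2+\tfrac1{60}\|e^k\|_F^2\le\Phi_{k-1}-\Phi_k\qquad(k\ge2).\tag{7}$$

*Proof.* Write $\simeq$ for equality up to the increment of an admissible sequence. By (1),
$$v^k+v^{k-1}=N(x^k+x^{k-1})-Ds^k-Mw^k.$$
Pairing with $d^k$ and using $2\langle a\pm b,a\rangle=\|a\pm b\|^2+\|a\|^2-\|b\|^2$ gives
$$-2\langle v^k+v^{k-1},d^k\rangle\simeq\|s^k\|_D^2+\|w^k\|_M^2 .$$
Equation (1) also gives
$$\begin{aligned}
2\langle v^k,d^k\rangle&=q_k-q_{k-1}-\|d^k\|_N^2+\|d^k\|_M^2+\|d^{k-1}\|_M^2-\|e^k\|_M^2,\\
2\langle v^k,d^{k-1}\rangle&=q_{k-1}-q_{k-2}+\|d^{k-1}\|_N^2+2\|d^{k-1}\|_M^2 .
\end{aligned}$$
Hence
$$-\langle v^k,e^k\rangle-2\langle v^{k-1},d^{k-1}\rangle\simeq2\|d^k\|_D^2+\tfrac32\|e^k\|_M^2 .$$
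The left side of (6) is therefore equivalent to
$$\|s^k\|_D^2+\|w^k\|_M^2+\tfrac2{15}\|d^k\|_D^2+\tfrac1{10}\|e^k\|_M^2 .\tag{8}$$

For the right side, (3), (4) and $\|a+b\|^2\le3\|a\|^2+\frac32\|b\|^2$ give
$$\|h^k\|_F^2\le0.034\|s^{k-1}\|_D^2+0.023\|e^{k-1}\|_F^2 .$$
Consequently
$$\begin{aligned}
0.7\|w^k-h^k\|_F^2&\le0.9\|w^k\|_F^2+3.15\|h^k\|_F^2\\
&\le\|w^k\|_M^2+\|s^{k-1}\|_D^2+0.073\|e^{k-1}\|_F^2 .
\end{aligned}$$
Subtract this from (8) and shift the indices of the last two terms. Since $D\succeq R/2$ and $0.09-0.073>1/60$, we obtain (7). ∎

### 3.3 Proof of Theorem 1

Sum (7) and apply (2) and (4). The term $k=1$ is at most $cn\rho^2$ directly by (2). This proves the gradient bound.

Now let $R\succ0$, and allow $c$ to depend on the instance. By (7), $d^k\to0$. The limit points therefore form a compact connected set of stationary points. A polynomial has finitely many critical values on $\mathcal M$, so $f(x^k)$ converges to some $\bar f$.

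The Łojasiewicz inequality and (2) give $\theta\in(\frac12,1)$ such that, for large $k$,
$$|f(x^k)-\bar f|^\theta\le c\big(\|d^k\|_F+\|d^{k-1}\|_F\big).$$
Let $\Psi_k=\Phi_k-\lim_j\Phi_j\ge0$. Admissibility and (7) then imply
$$\Psi_k^{2\theta}\le c\sum_{j=k-2}^k\|d^j\|_F^2\le c(\Psi_{k-3}-\Psi_k).$$
As in [AB09], this recursion gives $\Psi_k=O(k^{-1/(2\theta-1)})$. The length travelled for $2^l<k\le2^{l+1}$ is at most $c(2^l\Psi_{2^l})^{1/2}$, which is summable in $l$ because $2\theta-1<1$. ∎

### 3.4 Instability beyond the golden ratio

An arbitrarily small negative friction can prevent convergence to the optimum.

**Proposition 1.** *Let $n=2$, and let $R$ have eigenvalue $-2\epsilon$ on $(1,1)$ and $-\epsilon$ on $(1,-1)$, where $0<\epsilon\le1/10$. If $x^0$ is not optimal, then $f(x^k)$ does not converge to $\mathrm{SDP}(C)$.*

*Proof.* Let $N_1,M_1$ and $N_2,M_2$ be the corresponding eigenvalues of $N,M$. Since $4\tau<1$, we have $M_2>N_1>N_2$.

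Put $u^k=x_1^k+x_2^k$ and $z^k=x_1^k-x_2^k$. Optimality means $z^k=0$. By induction, $u^k$ and $z^k$ are multiples of the orthogonal vectors $u^0$ and $z^0$, and both rows of $v^k$ have the same norm $g_k\ge N_2+M_2-M_1>0$. Thus
$$g_{k+1}z^{k+1}=(N_2+M_2)z^k-M_2z^{k-1},$$
and $u^k$ obeys the same recursion with index $1$.

Suppose $z^k\to0$. Then $|u^k|\to2$, the direction of $u^k$ is eventually constant, and $g_k\to N_1$. The polynomial $N_1\zeta^2-(N_2+M_2)\zeta+M_2$ is positive at $1$, and its roots have positive sum and product greater than $1$. Both roots therefore lie outside the closed unit disc.

The recursion for $(z^k,z^{k-1})$ is then eventually expanding in a fixed norm, so this pair must eventually vanish. Running the recursion backwards gives $z^0=0$. ∎

## 4 Acceleration near the Optimum

Let $S^*\succeq0$ be the optimal dual slack. On $\mathcal M$ the optimality gap is
$$\Delta(x):=f(x)-\mathrm{SDP}(C)=\|x\|_{S^*}^2 .$$
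Let $\Omega=\{x\in\mathcal M:S^*x=0\}$. The next theorem shows that Algorithm 1 accelerates when $\rho R$ is close to $S^*$.

**Theorem 2.** *Suppose that $\Omega\neq\emptyset$ and $\Delta(x)\ge\mu\operatorname{dist}(x,\Omega)^2$ whenever $\Delta(x)\le\bar\Delta$, for some $\mu,\bar\Delta>0$. Assume (3) and, for some $\gamma>0$,*
$$R=S^*/\rho+\Gamma,\qquad\gamma I\preceq\Gamma\preceq3\gamma I.$$
*Put $\Theta=1/\gamma+\gamma\rho/\mu$. There is an absolute constant $c$ such that, if $\Delta(x^0)\le\min\{\bar\Delta,\ \rho\gamma^2/(c\Theta^2)\}$, then*
$$\Delta(x^k)\le2e^{-k/(c\Theta)}\Delta(x^0).$$

The choice $\gamma=\sqrt{\mu/\rho}$ gives $\Theta=2\sqrt{\rho/\mu}$. By Theorem 1, the same fixed parameters are convergent from every starting point.

### 4.1 Proof of Theorem 2

Let $T=S^*/\rho$ and $W=I-2\tau\Gamma$, which is diagonal and positive. Define
$$E_k=\tau\|x^k\|_T^2+\tfrac12\|d^k\|_M^2 .$$
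Write $v^k=(W+P_k)x^k$ with $P_k$ diagonal. Since $v^{k+1}=Wx^k+Md^k-2\tau Tx^k$, and the last two terms have total Frobenius norm at most $2\sqrt{E_k}$, we have
$$\|P_{k+1}\|\le3\sqrt{E_k}.\tag{9}$$
For diagonal $P$ and $x,x'\in\mathcal M$,
$$\langle Px,x-x'\rangle=\tfrac12\langle P(x-x'),x-x'\rangle.\tag{10}$$
Finally, (1) can be written as
$$Nd^{k+1}-Md^k+2\tau Tx^{k+1}+P_{k+1}x^{k+1}=0.\tag{11}$$

**Decrease of the energy.** Pair (11) with $d^{k+1}$ and use (9), (10) and $D\succeq\gamma I/2$:
$$E_k-E_{k+1}\ge\big(\tfrac\gamma2-\tfrac32\sqrt{E_k}\big)\|d^{k+1}\|_F^2 .$$
The hypothesis gives $E_0=\tau\Delta(x^0)/\rho\le\gamma^2/36$. By induction, $E_k$ is nonincreasing, $\Delta(x^k)\le\bar\Delta$, and
$$\sum_{k>l}\|d^k\|_F^2\le4E_l/\gamma.\tag{12}$$

**Contraction over a window.** Fix $l$ and a length $K$. Let $x^*\in\Omega$ be nearest to $x^l$, and put $z^k=x^k-x^*$. Quadratic growth and (12) give
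$$\|z^l\|_F^2\le\frac{\rho E_l}{\tau\mu},\qquad\|z^k\|_F^2\le\frac{c(\Theta+K)E_l}{\gamma}\quad(l\le k\le l+K).$$
Let $J_k=\frac12\|z^k\|_D^2+\langle Md^k,z^k\rangle$. Then
$$\langle Nd^{k+1}-Md^k,z^{k+1}\rangle\ge J_{k+1}-J_k-\langle Md^k,d^{k+1}\rangle .$$
Pair (11) with $z^{k+1}$ and use $Tx^*=0$, (9) and (10):
$$2\tau\|x^{k+1}\|_T^2\le J_k-J_{k+1}+\|d^k\|_F\|d^{k+1}\|_F+\tfrac32\sqrt{E_0}\,\|z^{k+1}\|_F^2 .$$
Since $\gamma I/2\preceq D\preceq T+3\gamma I$, we have $J_l\le c\Theta E_l$ and $-J_{l+K}\le\|d^{l+K}\|_F^2/\gamma$. Summing over the window and adding the kinetic terms through (12) yields
$$KE_{l+K}\le\sum_{k=l+1}^{l+K}E_k\le c\Big(\Theta+\frac{K(\Theta+K)\sqrt{E_0}}\gamma\Big)E_l .$$
Take $K=\lceil4c\Theta\rceil$. If $\sqrt{E_0}$ is a sufficiently small multiple of $\gamma/\Theta$, then $E_{l+K}\le E_l/2$ for every $l$. ∎

### 4.2 Reaching the global optimum at the accelerated rate

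The diagonal required by Theorem 2 can be learned from the iterates.

**Algorithm 2.** Fix $0<\gamma\le1/40$ and $x\in\mathcal M$. For stages $j=0,1,2,\dots$:

1. Compute the least eigenvalue $\lambda$ of $S(x)$, with unit eigenvector $\xi$. Set $Z=S(x)-\lambda I$.
2. Run Algorithm 1 from $x$ for $2^j$ iterations, with $\rho=20\|Z\|$ and $B=Z+(2\gamma-\varphi)\rho I$.
3. Let $\omega\in\mathbb R^r$ be a unit vector minimizing $|x\omega|$. Replace $x$ by the best point among the iterates of step 2 and the points $\Pi(x+2^{-i}\xi\omega^\top)$, $0\le i\le j$.

Here $R=Z/\rho+2\gamma I$, so (3) holds at every stage. Step 3 includes the usual negative curvature step at a rank-deficient point.

For $x^*\in\Omega$, let $\mu_*$ be the smallest positive eigenvalue of the form $\|u\|_{S^*}^2$ on the tangent space of $\mathcal M$ at $x^*$. Set $\kappa=\|S^*\|/\mu_*$.

**Theorem 3.** *Let $n\ge2$ and $r(r+1)/2>n$. For almost every $C$, the number $\kappa$ does not depend on $x^*$. From every starting point, Algorithm 2 reaches $\Delta(x)\le\epsilon$ within*
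$$c\,(1/\gamma+\gamma\kappa)\log(1/\epsilon)+k_0$$
*ADMM iterations, for all $\epsilon\in(0,1)$, where $k_0$ is independent of $\epsilon$. For $\gamma=1/(40\sqrt\kappa)$, the leading term is $O(\sqrt\kappa\log(1/\epsilon))$.*

*Proof.* We use two known facts, each valid for almost every $C$.

- Every stationary point of $f$ has rank less than $r$ [BVB16].
- The SDP has a unique solution $X^*$, and $-C$ lies in the relative interior of the normal cone of the feasible set at $X^*$ [DL11]. This is strict complementarity, $\ker S^*=\operatorname{range}X^*$.

We may also assume that $C$ is not diagonal. Then the penalties in step 2 are bounded above and away from zero.

**Quadratic growth.** Write $X^*=VV^\top$ with $V$ of full column rank. Then $\Omega=\{VQ:QQ^\top=I\}$ is a compact manifold and a single orbit of $O(r)$. In particular, $\kappa$ is well defined.

A tangent vector at $VQ$ annihilated by $S^*$ has the form $VA$ with $\operatorname{diag}(VYV^\top)=0$, where $Y=AQ^\top+QA^\top$. If $Y\ne0$, then $V(I+tY)V^\top$ is a second solution for small $t$. Hence $Y=0$, and the kernel of the form is the tangent space of $\Omega$.

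If $x^*\in\Omega$ is nearest to $x$, then $x-x^*$ is orthogonal to this kernel and is tangent to $\mathcal M$ up to second order. Thus the growth condition of Theorem 2 holds with $\mu=\mu_*/2$ and some $\bar\Delta>0$.

**Convergence to the optimum.** The first iterate of a stage is $x'=\Pi(Nx)$. It satisfies
$$(2\tau/\rho)\big(f(x)-f(x')\big)=2\langle Nx,x'-x\rangle+\|x'-x\|_N^2\ge0.9\|x'-x\|_F^2 .$$
The stage values are nonincreasing and bounded, so their decrements tend to zero. By (2), every limit point $\bar x$ of the stages is stationary.

Pass to a subsequence along which $x\to\bar x$, $\xi\to\bar\xi$ and $\omega\to\bar\omega$. Rank deficiency gives $\bar x\bar\omega=0$, and therefore
$$f\big(\Pi(\bar x+t\bar\xi\bar\omega^\top)\big)=f(\bar x)+t^2\lambda_{\min}(S(\bar x))+o(t^2).$$
If this eigenvalue were negative, a fixed $t=2^{-i}$ would give decrements bounded away from zero along the subsequence. So $S(\bar x)\succeq0$, and $\bar x$ is optimal. Hence $\Delta(x)\to0$.

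**The rate.** We have $\|S(x)-S^*\|\le\|S^*x\|_F\to0$. Thus $\rho\to20\|S^*\|$ and $\Gamma\to2\gamma I$. Theorem 2 applies to every sufficiently late stage, with $\Theta\le c(1/\gamma+\gamma\kappa)$. Since the stage lengths double, the bound follows. ∎

For comparison, the vector $\xi\omega^\top$ is tangent at $x^*$ for every $\xi$ when $x^*\omega=0$. So the largest eigenvalue of the tangent form is $\|S^*\|$, and $\kappa$ is the condition number of the Riemannian Hessian transverse to $\Omega$. The linearization of RGD with its best constant step contracts by only $(\kappa-1)/(\kappa+1)$.

Knowledge of $\kappa$ can be avoided. At stage $j$, try each $\gamma=2^{-i}/40$, $0\le i\le j$, for $\lceil2^j/(i+1)^2\rceil$ iterations and keep the best point. The same proof gives the leading term $O(\sqrt\kappa\log^2(2\kappa)\log(1/\epsilon))$.

## 5 Acceleration from a Random Start

We now prove a global rate. This section uses $B=C$, with no diagonal shift and no negative curvature step, and does not assume (3).

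**Assumption 1.** The random symmetric matrices $C_n$ satisfy $\|C_n\|\to1$ in probability. There is a probability measure $\nu$ on $[0,2]$ such that, for every polynomial $p$,
$$\frac1n\sum_i\Big|p(I+C_n)_{ii}-\int p\,d\nu\Big|\to0\quad\text{in probability}.$$
Moreover, $c_1t^\alpha\le\nu([0,t])\le c_2t^\alpha$ for $0<t\le2$ and some $\alpha,c_1,c_2>0$.

The Gaussian orthogonal ensemble (GOE) with off-diagonal variance $1/(4n)$ satisfies this with $\alpha=3/2$, by the semicircle law. So does the max-cut cost $-L/\|L\|$, where $L$ is the Laplacian of a random regular graph of fixed degree at least three. This follows from the Kesten-McKay law and Friedman's theorem [Fri08].

Let $r=r_n\to\infty$, for example $r=\lceil\sqrt{2n}\rceil$. Let the rows of $x^0$ be independent uniform unit vectors, independent of $C_n$. We perform successive runs of Algorithm 1, each starting at the last iterate of the previous one. The schedule has two constants $J$ and $\beta$.

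- The first $J$ runs have one iteration each and $\rho=4$.
- The later runs are indexed by $j\ge0$. With $T_j=J(1+\beta)^j$ and $\gamma_j=(\beta T_j)^{-1/2}$, run $j$ has penalty $\rho_j=1/(\varphi-\gamma_j)$ and length $K_j=\lceil300/\gamma_j\rceil$.

The penalty thus decreases to $1/\varphi$. In the theorem, $k\ge1$ counts all iterations and is fixed as $n\to\infty$.

**Theorem 4.** *Under Assumption 1, there are $J,\beta,c'>0$, depending only on $\alpha,c_1,c_2$, with the following properties.*

1. *For ADMM-BM, $1+f(x^k)/n$ converges in probability to a number $\delta_k\le c'/k^2$. In particular $\mathrm{SDP}(C_n)/n\to-1$, so $\delta_k$ is the limiting relative error.*
2. *For RGD, $x^{k+1}=\Pi(x^k-\eta_k\operatorname{grad}f(x^k))$, with any deterministic steps $\eta_k\ge0$ independent of $n$, the limiting relative error is at least $1/\big(c'(1+\sum_{i<k}\eta_i)\big)$. For bounded steps this is $\Omega(1/k)$.*
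3. *Let $C_n$ be GOE. Any algorithm that accesses $C_n$ through $k$ adaptive products with matrices of $o(n)$ columns, and then outputs a feasible $X$, has*
$$1+\langle C_n,X\rangle/n\ge1-\cos\frac\pi{k+2}-o_{\mathbb P}(1).$$

An ADMM iteration uses two products. Parts 1 and 3 therefore give $\delta_k=\Theta(1/k^2)$ on the GOE. The proof first reduces the dynamics to polynomials, and then shows that a run of length $O(1/\gamma)$ acts like $1/\gamma^2$ steps of the power method.

### 5.1 Part I: The limiting iteration

Write $V\approx p$ if $\|V-p(I+C_n)x^0\|_F^2/n\to0$ in probability. Norms of polynomials are taken in $L^2(\nu)$. Since $\nu$ has infinite support, nonzero polynomials have positive norm.

**Lemma 4.** *If $V\approx p\ne0$, then $\Pi(V)\approx p/\|p\|$. If $x\in\mathcal M$ and $x\approx p$, then, with $\delta=\int tp^2d\nu$,*
$$1+f(x)/n\to\delta,\qquad S(x)x\approx(t-\delta)p.$$

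*Proof.* Conditional on $C_n$, the squared norm of row $i$ of $p(I+C_n)x^0$ has mean $m_i=p^2(I+C_n)_{ii}$ and variance at most $2m_i^2/r$. Hence $V\approx p$ implies
$$\frac1n\sum_i\big(|V_i|-\|p\|\big)^2\to0,$$
which proves the first claim.

Apply this to $C_nx\pm x$ and polarize. The empirical distribution of $\langle(C_nx)_i,x_i\rangle$ converges to the point mass at $\delta-1$. These numbers are dominated by $|(C_nx)_i|$, which converge to a constant in mean square. So they also converge in mean square, proving the other two claims. ∎

Consider a run with $\rho=1/(\varphi-\gamma)$ and $0<\gamma\le1/10$. The friction becomes multiplication by $R(t)=\gamma+(\varphi-\gamma)t$. Define
$$1-a(t)=N(t)/N(0),\qquad1-b(t)=M(t)/N(0).$$
By Lemmas 1 and 4, the iterates of the run satisfy $x^k\approx p_k$, where $p_{-1}=p_0$ and
$$\theta_{k+1}p_{k+1}=(1-a)p_k+(1-b)(p_k-p_{k-1}).\tag{13}$$
The scalar $\theta_{k+1}$ normalizes $p_{k+1}$.

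On $[0,2]$ we have
$$\frac t2\le a\le t,\qquad\frac\gamma2\le b\le\gamma+2t,\qquad|b-b(0)|\le2t,\qquad4-2b-a\ge\frac34 .\tag{14}$$
These follow by substitution. For the lower bound on $b$, use concavity and check the endpoints. For the last bound, use $N+2M=\tau\big(2(1+\varphi-R)^2-1\big)\ge-\tau$ and $N(0)\ge0.95$.

### 5.2 Part II: The effect of one run

We first treat (13) with $\theta_k=1$. Let $u_k(t)$ and $\chi_k(t)$ solve
$$z_{k+1}=(2-a-b)z_k-(1-b)z_{k-1}\tag{15}$$
with $u_{-1}=u_0=1$ and $\chi_{-1}=0$, $\chi_0=1$. Put $K=\lceil300/\gamma\rceil$.

**Lemma 5.** *On $[0,2]$,*
$$|u_k|\le c,\qquad|u_k-u_{k-1}|\le c\sqrt t,\qquad|\chi_k-\chi_{k-1}|\le c,\qquad|u_K|\le1-c^{-1}\min\{1,t/\gamma^2\}.$$

*Proof.* Along (15), the quantity
$$(4-2b-a)(z_k-z_{k-1})^2+a(z_k+z_{k-1})^2\tag{16}$$
decreases by $2b(z_{k+1}-z_{k-1})^2$ at each step. Initially it is $4a$ for $u$ and at most $4$ for $\chi$. Together with $u_k(0)=1$, this proves the first three bounds.

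Suppose $0<t\le\gamma^2/16$. By (14), both characteristic roots are real and lie in $[1-2\gamma,1)$. Thus $\chi_k\ge(k+1)(1-2\gamma)^k$ and $\sum_k\chi_k=1/a$. Since $u_K=1-a\sum_{k<K}\chi_k$, we obtain $0\le u_K\le1-t/(c\gamma^2)$.

Suppose $t>\gamma^2/16$, and put $\omega=\gamma/100$. Then $\omega b\le a/2$. The sequence $(1+\omega)^ku_k$ solves (15) with parameters
$$a'=(1+\omega)(a-\omega b)+\omega^2\ge\omega^2,\qquad b'=1-(1+\omega)^2(1-b)\ge0,$$
which satisfy $4-2b'-a'\ge1/2$. Its initial energy (16) is at most $8a'$, so its absolute value never exceeds $6$. Hence $|u_K|\le6(1+\omega)^{-K}\le1/2$. ∎

The next lemma shows that normalization preserves this behavior.

**Lemma 6.** *There is an absolute $c_0\ge3$ such that the following holds whenever $\delta:=\int tp_0^2d\nu\le\gamma^2/c_0$. For $k\le K$ we have $p_k=h_kp_0$ with $|h_k|\le c_0$. Moreover, $H=h_K/h_K(0)$ satisfies*
$$H(t)\ge1-c_0t/\gamma^2,\qquad|H(t)|\le1-c_0^{-1}\min\{1,t/\gamma^2\}.$$

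*Proof.* Variation of constants in (13) gives
$$h_k=u_k+\sum_{i=1}^k\chi_{k-i}(1-\theta_i)h_i .$$
Let $\epsilon$ be a small absolute constant, and suppose $|1-\theta_i|\le\epsilon/K^2$ for $i\le k$. Lemma 5 gives $|\chi_i|\le cK$, and hence
$$|h_i|\le c,\qquad|h_i-u_i|\le c\epsilon,\qquad|h_i-h_{i-1}|\le c(\sqrt t+\epsilon/K)\qquad(i\le k).\tag{17}$$

By (14), the right side of (13) equals
$$p_k+(1-b(0))(p_k-p_{k-1})+O(t)p_0.$$
Since $\langle p_k,p_k-p_{k-1}\rangle=\frac12\|p_k-p_{k-1}\|^2$, taking squared norms gives
$$|\theta_{k+1}^2-1|\le c(\delta+\epsilon^2/K^2).$$
This is at most $\epsilon/K^2$ if we choose $\epsilon$ small and then $c_0$ large. By induction, (17) holds up to $K$.

The polynomials $h_K$, $u_K$ and $h_K-u_K$ have degree at most $2K$. Markov's inequality, $\max|P'|\le(\deg P)^2\max|P|$ on $[0,2]$, bounds their derivatives by $cK^2$, $cK^2$ and $c\epsilon K^2$. Since $|h_K(0)-1|\le c\epsilon$, it follows that
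$$|H-1|\le cK^2t,\qquad|H-u_K|\le c\epsilon\min\{1,K^2t\}.$$
For small $\epsilon$, Lemma 5 completes the proof. ∎

### 5.3 Proof of Theorem 4

**Part 1.** Each initial run multiplies the polynomial by $1-t/3$, up to normalization. Suppose Lemma 6 applies to runs $0,\dots,j-1$. Run $j$ then starts from a multiple of
$$P_j=(1-t/3)^J\prod_{i<j}H_i.$$

Let $m=c_0(\alpha+2)/2$ and $\beta\le1/m$. We have $\gamma_i^{-2}=\beta T_i=T_{i+1}-T_i$ and
$$\min\{1,\beta T_it\}\ge m\log\frac{m+T_{i+1}t}{m+T_it}.$$
Multiplying the bounds of Lemma 6 therefore gives
$$P_j(t)^2\le(1+T_jt/m)^{-\alpha-2}\ \text{ on }[0,2],\qquad P_j(t)\ge\tfrac12\ \text{ for }t\le\frac1{2c_0T_j}.$$
Integrating over dyadic intervals and using the bounds on $\nu$, we obtain
$$\frac{\int tP_j^2\,d\nu}{\int P_j^2\,d\nu}\le\frac{c_3}{T_j}=c_3\beta\gamma_j^2,$$
where $c_3$ depends only on $\alpha,c_1,c_2$.

Choose $\beta\le\min\{1/m,1/(c_0c_3)\}$ and $J\ge100/\beta$. Then Lemma 6 applies to run $j$, closing the induction. The error throughout that run is at most $c_0^2c_3/T_j$, and the run ends after $O(\sqrt{T_j})$ iterations in total. This proves Part 1.

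**Part 2.** By Lemma 4, the $k$-th iterate corresponds to a multiple of $P=\prod_{i<k}(1-\eta_i't)$, with $0\le\eta_i'\le2\eta_i$. Put $\Sigma=1+4\sum_{i<k}\eta_i$. On $[0,1/\Sigma]$ we have $\frac12\le P\le1$.

The measure $P^2d\nu$ thus has total mass at least $c_1\Sigma^{-\alpha}/4$. If $\vartheta^\alpha=c_1/(8c_2)$, at most half of its mass lies in $[0,\vartheta/\Sigma]$. The error is therefore at least $\vartheta/(2\Sigma)$.

**Part 3.** Let $W=2C_n$. We may assume that the query blocks $V_1,\dots,V_k$ have a fixed width $o(n)$ and that all their columns are orthonormal. Let $P_j$ now denote the projection onto the complement of the first $j$ blocks.

We use the Gaussian conditioning argument familiar from [SER18, BHSW20]. By rotation invariance and induction, $P_jWP_j$ is a GOE matrix on $\operatorname{range}P_j$ conditional on the first $j$ answers. Also $P_jWV_j=P_j\Xi_j$, where $\Xi_j$ can be taken to have independent $N(0,1/n)$ entries, independent of the past.

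Put $U=\sum_jP_jWV_jV_j^\top$. Then
$$W=U+U^\top+\sum_jV_j(V_j^\top WV_j)V_j^\top+P_kWP_k .$$
The standard norm bounds for Gaussian matrices show that $V_j^\top WV_j$ and $(I-P_j)\Xi_j$ have norm $o_{\mathbb P}(1)$, while $\|[\Xi_1,\dots,\Xi_k]\|\le1+o_{\mathbb P}(1)$. Hence $\|U\|\le1+o_{\mathbb P}(1)$.

The matrix $U$ maps $\operatorname{range}P_{j-1}$ into $\operatorname{range}P_j$, and $UP_k=0$. So $U^{k+1}=0$. By the Haagerup-de la Harpe inequality [HH92], a matrix with $U^m=0$ has numerical radius at most $\|U\|\cos\frac\pi{m+1}$. Thus
$$\|U+U^\top\|\le2\cos\frac\pi{k+2}+o_{\mathbb P}(1).$$
Finally, conditional on the answers and the output, $\langle P_kWP_k,X\rangle$ is a centered Gaussian with variance at most $2\|X\|_F^2/n\le2n$. Since $\operatorname{tr}X=n$, the claim follows. ∎

## 6 Extension to the product of Stiefel manifolds

Consider block constraints $X_{ii}=I$. Each block $x_i$ of the factor now has orthonormal rows, and $\Pi$ takes blockwise polar factors. The matrices $B-C$, $S^*-C$ and $\Gamma$ are symmetric and block diagonal.

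**Theorem 5.** *Theorem 2 holds in this setting, with a constant independent of the block sizes and with no proximal term in the algorithm.*

*Proof.* The geometry of $\mathcal M$ entered only through (9) and (10). Identity (10) holds for symmetric block-diagonal $P$, because $x_ix_i^\top=x_i'x_i'^\top=I$.

For (9), block $i$ of $W+P_{k+1}$ is $(vv^\top)^{1/2}$ with $v=v_i^{k+1}$. Block $i$ of $W$ is $(\bar v\bar v^\top)^{1/2}$ with $\bar v=W_{ii}x_i^k$. The Araki-Yamagami inequality [AY81] states that
$$\|(vv^\top)^{1/2}-(\bar v\bar v^\top)^{1/2}\|_F\le\sqrt2\,\|v-\bar v\|_F .$$
Hence $\|P_{k+1}\|\le2\sqrt{2E_k}\le3\sqrt{E_k}$. ∎

## 7 Contribution & Future Work

The bilinear splitting gives ADMM-BM a momentum term, and the golden ratio is the value at which its friction vanishes. Near this value the suitably shifted algorithm remains globally convergent. With the tunings above, it is quadratically faster than gradient descent, locally on generic costs and globally on large random ones.

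The results have two limitations. Theorem 3 does not bound the time $k_0$ needed to reach the local regime, and Theorem 4 takes $n\to\infty$ before $k\to\infty$. Neither is a worst-case global rate. A version of Theorem 4 at fixed width, and a version of Theorem 1 for block constraints, are left open.
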